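# Rounds versus Accuracy in Byzantine Agreement with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Accurate Byzantine Agreement, $n$ processes make a sequence of binary decisions and learn the correct value after each one. Garg, Bridgman and Balasubramanian showed that, with $f<n/3$ faults, the system need err only about twice as often as its most accurate non-faulty process. Their algorithm runs Byzantine Agreement before every decision. We ask what is possible when each decision is due after $R$ rounds. The network is synchronous and has no signatures. Disagreement is allowed, but an iteration counts as a mistake if *any* non-faulty process decides wrongly.

For $n\le 2f+1$ and every $R$, we show that the optimal ratio between the mistakes of the system and those of its best non-faulty process is $\Theta(1+n^{1/R}/R)$, ignoring additive terms independent of the number of iterations. As $n$ grows, this ratio is unbounded with $\ln n/\ln\ln n$ rounds, and it tends to 2 with $(1+\delta)\ln n/\ln\ln n$ rounds for any fixed $\delta>0$. For smaller $f$, the same trade-off holds to within one round, with $n/(n-2f)$ in place of $n$. The lower bound also covers randomized algorithms. The matching algorithm is deterministic and uses exponential local computation. A variant with $2R-1$ rounds needs only $O(nR)$ operations on real numbers per process and iteration.

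**Keywords:** Byzantine Agreement, Round Complexity, Multiplicative Update, Locality

## 1 Introduction

Distributed decisions often have deadlines. Suppose that several controllers must all open, or all close, their valves shortly after reading their sensors. Some controllers are compromised, and the best sensor among the rest is unknown. The plant reveals afterwards which action was right. Deterministic Byzantine Agreement (BA) may be unsuitable here, because it requires $n\ge 3f+1$ [PSL80] and takes $f+1$ rounds in the worst case [FL82]. How much accuracy is lost if the controllers may talk for only $R$ rounds before acting?

Garg, Bridgman and Balasubramanian [GBB11] introduced this feedback model as Accurate Byzantine Agreement (ABA). Their algorithm agrees on the vector of proposals and then takes a weighted majority [LW94]. If some non-faulty process proposes wrongly at most $b$ times, it makes at most $2(1+\epsilon)b+O(\epsilon^{-1}\log n)$ mistakes. At the other extreme, each process could take its own weighted majority after a single round. Each process then errs $O(b+\log n)$ times, however many are faulty. But different processes may err in different iterations, so the coefficient of $b$ for the whole system is bounded only by $O(n)$. We call this coefficient the *mistake ratio*, and we determine how it depends on $R$.

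The answer comes from a connection with vertex cover. Consider hypotheses of the form "these processes are non-faulty and that one is accurate." Join two hypotheses if they recommend opposite values and some process entertains both. That process must overrule one of them, so the overruled hypotheses form a vertex cover. The hypotheses that turn out to be wrong form another. A small mistake ratio asks for the first cover to be comparable to the second. Although the network is complete, the faulty processes can make this graph arbitrarily large, and $R$ rounds reveal only a neighborhood in it.

For sufficiently few faults, BA can be accelerated by randomization [FM97] or amortization [BDGK95]. Predictions of which processes are faulty can improve its speed [BDEG25] or its resilience [DMM+26]. These works have no notion of a correct value. Collina et al. [CGGR24] use outcome feedback to bring forecasters to agreement, but their parties cooperate and do not send conflicting messages. We know of no published trade-off between rounds and mistakes for ABA.

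Our techniques have several sources. Kuhn, Moscibroda and Wattenhofer [KMW16] proved that $k$-round vertex cover algorithms have approximation ratio $\Omega(\Delta^{1/(k+1)}/k)$ on graphs of degree $\Delta$; see also [CL21]. We recast their cluster tree as a Markov chain and combine it with the covering argument of Fischer, Lynch and Merritt [FLM86]. Our algorithm draws on proportional response dynamics [WZ07], on the view of weights as the wealth of bettors [BLP12], and on the capped offers used for vertex cover in [BCS17]. Unlike a vertex in a graph, a hypothesis has different weights at different processes, and these weights cannot be compared. The algorithm overcomes this by exchanging betting odds.

Let $D=n/\max(1,n-2f)$. Our contributions are as follows.

- *The PABA Algorithm*: For any $f<n$, a deterministic $R$-round algorithm has mistake ratio arbitrarily close to $2+4n^{1/R}/R$. If $n>2f$, one more round replaces $n$ by $2D$ in this ratio.
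- *Lower Bound*: Every $R$-round algorithm without signatures, even a randomized one, has mistake ratio at least $D^{1/R}/(43R)$. Hence, as $D\to\infty$, any fixed ratio above 2 takes $(1+o(1))\ln D/\ln\ln D$ rounds.
- *Audited Variant*: PABA keeps exponentially many weights. With $2R-1$ rounds, $O(nR)$ real operations per process and iteration give the same ratio.

The algorithm of [GBB11] never disagrees and has a logarithmic additive term. Our algorithms count disagreements as mistakes, and their additive terms are polynomial in $n$.

## 2 Model and Definitions

There are $n\ge2$ processes $P_1,\dots,P_n$ in a complete, reliable, synchronous network. The receiver of a message knows its sender. There are no signatures or other setup. At most $f<n$ processes are faulty, and they may collude arbitrarily. A process is *non-faulty* if it follows the algorithm throughout the execution. Message size and local computation are unrestricted. We write $[n]=\{1,\dots,n\}$.

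In each iteration of an *$R$-round algorithm*, every non-faulty process receives a binary proposal, communicates for $R$ rounds, and decides a bit. All processes then learn the correct value $y$. An adversary chooses the proposals, the correct values and the behavior of the faulty processes.

**Definition 1** *(Mistake Ratio) An iteration is a mistake if some non-faulty process decides $1-y$. Over the first $T$ iterations, let $M$ be the number of mistakes, and let $b$ be the least number of wrong proposals of any non-faulty process. An algorithm has mistake ratio $\rho$ if there is a constant $K$ such that $E[M]\le\rho E[b]+K$ for all $T$ and all adversaries. Let $\rho^*(n,f,R)$ be the infimum of $\rho$ over deterministic $R$-round algorithms.*

Every disagreement is a mistake, so bounding $M$ also bounds the disagreements. They cannot be forbidden altogether. If $3\le n\le3f$, no deterministic protocol guarantees agreement in all executions and validity in the fault-free ones [Lam83, FLM86]. So, after any fault-free history, a deterministic algorithm that always agrees decides $1-v$ on some unanimous proposal $v$. Choosing that proposal and $y=v$ each time gives $M=T$ and $b=0$.

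We also recall the classical bound $\rho^*\ge2$. With no faults, let $P_1$ propose 0, let $P_2$ propose 1, and let $y$ be the opposite of the decision of $P_1$. Then $M=T$ and $b\le T/2$.

Table 1: Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $R$ | Rounds per iteration | $D$ | $n/\max(1,n-2f)$ |
| $M$ | Mistakes of the system | $b$ | Errors of the best non-faulty process |
| $w_i(c)$ | Weight of candidate $c$ at $P_i$ | $p_i(c)$ | Payoff of $c$ at $P_i$ |
| $x^k_i(c)$ | Bid of $c$ at $P_i$ in phase $k$ | $g^k_i(c)$ | Return on that bid |

## 3 The PABA Algorithm

This section presents the Parimutuel ABA (PABA) algorithm, shown in Figure 1. Its parameters are $0<\epsilon\le1/2$ and an integer $m\ge1$, which the reader may at first take to be 1. Put

$$\tau=\frac R2\Big(\frac mn\Big)^{1/R},\qquad \kappa=\frac\tau m,\qquad \eta=\frac{\epsilon}{2\tau+2}.$$

A *candidate* is a pair $c=(\ell,H)$ with $\ell\in H\subseteq[n]$. It represents the hypothesis that $H$ is the non-faulty set and $P_\ell$ is its most accurate member. Each $P_i$ with $i\in H$ keeps a weight $w_i(c)$ and simulates $c$ using only messages from $H$, including its own. The *side* of $c$ in an iteration is the proposal received from $P_\ell$.

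An iteration has $R$ phases. In phase $k$, a candidate has a *bid* $x^k_j\ge0$ at every $j\in H$. If $k<R$, it also chooses an *acceptance* $a_k\in[0,1]$. Summing over its candidates, $P_i$ computes for each side $v$ a *pool*, the *odds*, and (if $k<R$) a *rate*:

$$X^k_{i,v}=\sum_{c\text{ of side }v}w_i(c)x^k_i(c),\qquad o^k_{i,v}=\frac{X^k_{i,1-v}}{X^k_{i,v}},\qquad q^k_{i,v}=\frac{\sum_{c\text{ of side }1-v}w_i(c)x^k_i(c)a_k(c)}{X^k_{i,1-v}}.\tag{1}$$

Throughout, a quotient with denominator 0 is defined to be 0. Odds are non-negative and rates lie in $[0,1]$. A received value that is missing or out of range is replaced by 0.

For a candidate of side $v$, define

$$g^k_j=o^k_{j,v}x^k_j,\qquad G_k=\sum_{j\in H}g^k_j,\qquad Q_k=\sum_{j\in H}q^k_{j,v}x^k_j,\qquad S_k=\sum_{l<k}(G_l+Q_l).\tag{2}$$

Its *stake* and its *payoff* at $P_j$ are

$$z_j=\sum_{k<R}\big(a_kg^k_j+q^k_{j,v}x^k_j\big),\qquad p_j=\begin{cases}z_j+\min(g^R_j,\kappa)&\text{if }v=y,\\ -z_j-x^R_j&\text{if }v\ne y.\end{cases}\tag{3}$$

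```
var w_i(c) := 1 for every candidate c = (ℓ,H) with i in H;

for each iteration do
    // Step 1: Exchange proposals (round 1)
    send own proposal to all;
    for each c: mark c active; x^1_j := 1/n for all j in H;

    // Step 2: Bidding (rounds 2 to R)
    for k := 1 to R−1 do
        send own odds o^k, and own rates q^(k−1) if k > 1, to all;
        for each active c do
            compute G_k and S_k by (2);
            if S_k + G_k < τ then
                a_k := 1;  x^(k+1)_j := g^k_j / G_k for all j in H;
            else
                a_k := max(0, τ − S_k) / G_k;
                retire c;   // its later bids and acceptances are 0
        compute own rates q^k by (1);

    // Step 3: Decide
    compute own odds o^R by (1);
    if every active c of side 1 has g^R_i(c) ≥ κ then decide 0;
    else decide 1;

    // Step 4: Learn y and update the weights
    for each c: w_i(c) := w_i(c) * (1 + η * p_i(c));
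```

Figure 1: The PABA Algorithm at $P_i$

In Step 1, each candidate takes a side and spreads its bids evenly.

In Step 2, the two sides arrange bets at each process. The return $g^k_j$ is the candidate's share of the opposing pool, per unit of its weight. It accepts a fraction $a_k$ of this share as an even bet, and its opponents accept a fraction $q^k_{j,v}$ of its own bid. Once its bets total $\tau$, it retires. If it is right, it will then gain enough to account for a mistake at any process. Until then, it shifts its bids toward the processes where the opposition is strongest.

In Step 3, a process overrules an active candidate only if that candidate stands to win $\kappa$ there. Step 4 settles the bets.

We now prove two invariants that hold whatever the faulty processes send.

**Lemma 1** *(Budget) Simulate a candidate with arbitrary odds in $[0,\infty)$ and rates in $[0,1]$. Then $\sum_{j\in H}(z_j+x^R_j)\le\tau+2$. If the candidate retires, then $\sum_{j\in H}z_j\ge\tau$.*

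**Proof:** The bids of each phase sum to at most 1, so $Q_k\le1$. We have $S_1=0$. If the candidate stays active after phase $k$, then $S_{k+1}=S_k+G_k+Q_k<\tau+1$.

If it never retires, then $\sum_jz_j=S_R<\tau+1$, and its last bids add at most 1. If it retires in phase $k$, then its last bids are 0 and

$$\sum_jz_j=S_k+a_kG_k+Q_k=\max(S_k,\tau)+Q_k\in[\tau,\tau+2].\qquad■$$

**Lemma 2** *(Non-Increasing Total Weight) At a non-faulty process $P_i$, every payoff satisfies $|\eta p_i(c)|\le\epsilon$. All weights stay positive, and their sum never increases.*

**Proof:** Lemma 1 and $\kappa\le\tau$ give $|p_i(c)|\le2\tau+2$. This proves the first two claims. For the third, we show that $\sum_cw_i(c)p_i(c)\le0$.

Fix a phase $k<R$, and omit the indices $i$ and $k$. If both pools are positive, then by (1) the weighted stake placed by side $v$ in this phase is

$$\sum_{c\text{ of side }v}w(c)\big(a(c)\,o_v\,x(c)+q_v\,x(c)\big)=o_vq_{1-v}X_v+q_vX_v=q_{1-v}X_{1-v}+q_vX_v.$$

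This is the same for both sides. If a pool is 0, both sides place stake 0. Hence the terms $z_i(c)$ cancel in the weighted sum of payoffs. In phase $R$, the wrong side pays $X_{1-y}$, and the correct side receives at most $o_yX_y\le X_{1-y}$. ■

## 4 Accuracy Guarantees of the PABA Algorithm

### 4.1 Any Number of Faults

We first justify the decision rule. The odds for the two sides at a process are reciprocal. They therefore cancel in the product of two opposing bids, however the faulty processes manipulate them.

**Lemma 3** *(Overruled Candidates) If a non-faulty process $P_i$ decides against the side of a candidate $c$ that is still active in Step 3, then $g^R_i(c)\ge\kappa$.*

**Proof:** Let $c$ and $c'$ be candidates of opposite sides, both active at $P_i$ in Step 3. Their first bids at $P_i$ are positive. If their bids are positive in phase $k$, then both pools are positive and $o^k_{i,0}\,o^k_{i,1}=1$. Hence

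$$g^k_i(c)\,g^k_i(c')=x^k_i(c)\,x^k_i(c')>0.$$

For $k<R$ we have $G_k\ge g^k_i>0$, so their next bids are positive too. By induction,

$$g^R_i(c)\,g^R_i(c')=\frac1{n\prod_{k<R}G_k(c)}\cdot\frac1{n\prod_{k<R}G_k(c')}.\tag{4}$$

An active candidate has $\sum_{k<R}G_k<\tau$. By the inequality of arithmetic and geometric means, each factor on the right of (4) is at least

$$\frac{(R-1)^{R-1}}{n\tau^{R-1}}\ \ge\ \frac{(R/2)^R}{n\tau^{R-1}}\ =\ \kappa.$$

Here $0^0=1$, and the inequality is the convexity of $x\ln x$ applied to the points $R-1$ and $1$. Thus $g^R_i(c)\,g^R_i(c')\ge\kappa^2$.

If $P_i$ decides 0, the lemma is the test in Step 3. If it decides 1, some active $c'$ of side 1 has $g^R_i(c')<\kappa$. Every active $c$ of side 0 then has $g^R_i(c)>\kappa$. ■

**Theorem 1** *(Accuracy in $R$ Rounds) For any $f<n$, let $M_m$ be the number of iterations of PABA in which at least $m$ non-faulty processes decide wrongly. Then*

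$$M_m\le\frac{1+\epsilon}{1-\epsilon}\left(2+\frac{4(n/m)^{1/R}}R\right)\left(b+\frac{n^2}\epsilon\right).$$

*In particular, $\rho^*(n,f,R)\le2+4n^{1/R}/R$.*

**Proof:** Let $H$ be the non-faulty set, let $P_\ell$ be a member with $b$ wrong proposals, and let $c=(\ell,H)$. Members of $H$ send the same values to everybody, so they all simulate $c$ identically. Write $p_i=p_i(c)$.

If $P_\ell$ proposes wrongly, then every $p_i\le0$, and $\sum_{i\in H}p_i\ge-(\tau+2)$ by Lemma 1.

If $P_\ell$ proposes correctly, then every $p_i\ge0$. Suppose also that at least $m$ members of $H$ decide wrongly. If $c$ has retired, then $\sum_ip_i\ge\tau$ by Lemma 1. Otherwise, each of those members pays it at least $\kappa$ by Lemma 3, so again $\sum_ip_i\ge m\kappa=\tau$. There are at least $M_m-b$ such iterations.

Let $\Phi=\sum_{i\in H}\ln w_i(c)$, which starts at 0. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, Lemma 2 gives $\ln(1+\eta p_i)\ge\eta(p_i-\epsilon|p_i|)$. Therefore, at the end,

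$$\Phi\ge\eta\big[(1-\epsilon)\tau(M_m-b)-(1+\epsilon)(\tau+2)b\big].\tag{5}$$

A process has at most $n2^{n-1}\le e^n$ candidates. By Lemma 2, no weight exceeds this number, so $\Phi\le n^2$. Rearranging (5) gives

$$M_m\le b+\frac{1+\epsilon}{1-\epsilon}\Big(1+\frac2\tau\Big)b+\Big(2+\frac2\tau\Big)\frac{n^2}{\epsilon(1-\epsilon)}.$$

Substituting $2/\tau=4(n/m)^{1/R}/R$ yields the stated bound. For the last claim, take $m=1$ and let $\epsilon\to0$. ■

### 4.2 A Non-Faulty Majority

When most processes are non-faulty, a final vote corrects a small number of wrong decisions.

**Theorem 2** *(Accuracy with a Final Vote) If $n>2f$, then $\rho^*(n,f,R+1)\le2+4(2D)^{1/R}/R$.*

**Proof:** Run PABA with $m=\lceil(n-2f)/2\rceil$, treating the decisions of Step 3 as tentative. In one more round, the processes exchange these decisions and adopt the majority value. If fewer than $m$ non-faulty processes were wrong, everybody receives more than $n-f-(n-2f)/2=n/2$ correct votes. Hence $M\le M_m$. Now apply Theorem 1 with $n/m\le2D$. ■

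For example, if $f\le0.49n$, then two rounds give a constant ratio, and $R\ge2$ rounds give ratio $2+O(1/R)$, independently of $n$.

## 5 A Lower Bound on the Mistake Ratio

In this section we show that no algorithm makes much better use of its rounds. A single hard graph would not suffice, since the processes could learn it over many iterations. We therefore fix a symmetric tree of executions and draw fresh proposals on it in every iteration.

Until Theorem 3, assume $D^{1/R}\ge8R$. If $n>2f$, put $h=n-f$ and $s=n-2f$. Otherwise, put $h=\lceil n/2\rceil$ and $s=1$. In both cases,

$$n-h\le f,\qquad h-s\le n-h,\qquad h\ge n/2,\qquad D=n/s.$$

Let $d=\lfloor(h-1)/s\rfloor$ and $\beta=d^{1/R}$. Then $d\ge D/2-1\ge D/4$, and so

$$\beta\ge D^{1/R}/4\ge2R.\tag{6}$$

### 5.1 A Tree of Executions

Choose disjoint sets $B_1,\dots,B_d\subseteq[h-1]$ of size $s$. Let $\phi_j$ be an involution of $[n]$ that fixes $B_j$ pointwise and exchanges $[h]\setminus B_j$ with $h-s$ elements outside $[h]$.

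Let $\Gamma$ be the group generated by $\gamma_1,\dots,\gamma_d$, subject only to the relations $\gamma_j^2=1$. The edges $\{u,u\gamma_j\}$ make $\Gamma$ a $d$-regular tree with root $1$. Let $\phi$ be the homomorphism with $\phi(\gamma_j)=\phi_j$, and let $\sigma$ be a uniformly random permutation of $[n]$.

At each vertex $u$, place a clique $C_u$ of $h$ *copies* $(u,i)$, $i\in[h]$. For $i\in B_j$, identify $(u,i)$ with $(u\gamma_j,i)$. The *name* of $(u,i)$ is $\sigma(\phi(u)(i))$, which is well defined because $\phi_j$ fixes $B_j$. We call $(u,h)$ the *adviser* of $u$.

Each copy lies in one clique or in two adjacent cliques. By the choice of $\phi_j$, the copies in $C_u\cup C_{u\gamma_j}$ have distinct names. Thus a copy shares a clique with at most one copy of each name.

Fix an $R$-round algorithm. Each copy runs the program of its name, with independent random coins. A message addressed to a name goes to the copy of that name sharing a clique with the sender. If there is no such copy, the message is dropped and nothing is received from that name. All copies get the same feedback.

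**Lemma 4** *(Simulation) The copies in $C_1$ behave as the non-faulty processes of an execution with $n-h\le f$ faults.*

**Proof:** Let the non-faulty processes be those named in $C_1$. Messages between them are delivered correctly. Every other copy adjacent to one of them has a faulty name. The faulty processes therefore receive every message that leaves $C_1$, and can send every message that enters it. They compute the latter by simulating the other copies, of which only finitely many matter in any finite time. ■

### 5.2 Random Proposals

A *word* is a finite string over $\{0,\dots,R-1\}$ in which no letter $a$ is immediately followed by $a+1$. Write $\lambda$ for the empty word and $\mathtt 0$ for the word consisting of the letter 0. For $0\le k\le R$, *move $k$* acts on a word as follows.

- If the word ends in $k-1$, the move deletes that letter.
- Otherwise, it appends $k$ if $k<R$, and it does nothing if $k=R$.

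These words encode an infinite version of the cluster tree of [KMW16]. The next lemma is the counterpart of their indistinguishability argument.

**Lemma 5** *(Opposite Parity) If the same sequence of at most $R-1$ moves is applied to $\lambda$ and to $\mathtt 0$, the resulting lengths differ by exactly one.*

**Proof:** We show that after $r\le R-1$ moves the two words are, in some order, $\omega$ and $a\omega$ for a letter $a\le r$. This holds for $r=0$. Suppose it holds for some $r\le R-2$, and apply move $k$.

If $\omega\ne\lambda$, both words have the same last letter, so the move treats them alike. It also treats them alike if $\omega=\lambda$ and $k\ne a+1$. If $\omega=\lambda$ and $k=a+1$, then $k\le r+1\le R-1$. The move turns $\lambda$ into the word $k$ and the word $a$ into $\lambda$, which is again a pair of the required form. ■

A *random step* applies move $k$ with probability $\beta^k/(2d)$, and otherwise does nothing. These probabilities sum to at most 1, since $\beta\ge2$ and $\beta^R=d$.

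Deleting a letter is $\beta$ times as likely as appending it. The chain is therefore reversible with respect to $\pi(\omega)=\pi_0\beta^{-|\omega|}$. There are at most $R^r$ words of length $r$, and $\theta=R/\beta\le1/2$ by (6). So $\pi$ is a probability distribution for a suitable $\pi_0>0$, and

$$\pi(\text{odd length})\le\frac{\pi_0\theta}{1-\theta^2}\le\frac43\pi_0\theta.\tag{7}$$

In each iteration, independently, draw $\xi(1)$ from $\pi$. Give every other vertex $u$ a word $\xi(u)$ by applying an independent random step to the word of its parent. Draw the correct value $y$ uniformly. The adviser of $u$ proposes $y$ if $|\xi(u)|$ is even, and $1-y$ if it is odd. All other copies propose 0.

### 5.3 The Probability of a Mistake

Fix an iteration and, for each $j$, a copy $A_j\in C_1\cap C_{\gamma_j}$. Let $F_j$ be the event $(\xi(1),\xi(\gamma_j))=(\lambda,\mathtt 0)$. Let $F'_j$ be the event with these two words exchanged. Both events have probability $\pi_0/(2d)$.

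**Lemma 6** *(No Information) Conditioned on $F_j$, the copy $A_j$ decides wrongly with probability $1/2$.*

**Proof:** We compare $F_j$ and $F'_j$ in two ways.

First, the map $u\mapsto\gamma_ju$ reflects the tree across the edge $\{1,\gamma_j\}$ and fixes $A_j$. Apply this reflection to the coins and to the words of all iterations, and replace $\sigma$ by $\sigma\phi_j$. The joint distribution is unchanged. Indeed, reversibility makes the words at the two ends of the edge exchangeable, and the two half-trees are generated from them by the same rule. In the new run, $(u,i)$ behaves as $(\gamma_ju,i)$ did in the old one. So $A_j$ makes the same decision, while $F_j$ and $F'_j$ are exchanged. Hence

$$\Pr[A_j\text{ wrong}\mid F_j]=\Pr[A_j\text{ wrong}\mid F'_j].\tag{8}$$

Second, let $V$ list the current proposals of the advisers at tree distance at most $R-1$ from $\{1,\gamma_j\}$. An adviser at distance $r$ is $r+1$ communication hops from $A_j$. The decision of $A_j$ is therefore a function of $V$, the names, the coins and the earlier iterations. The last three are independent of the current $\xi$ and $y$.

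Couple the distributions conditioned on $F_j$ and on $F'_j$ by using the same steps on all other edges and opposite values of $y$. By Lemma 5, every word that contributes to $V$ has opposite parities in the two cases. Since $y$ is opposite too, $V$ is the same. Thus $A_j$ makes the same decision against opposite correct values, and

$$\Pr[A_j\text{ wrong}\mid F_j]=1-\Pr[A_j\text{ wrong}\mid F'_j].\tag{9}$$

Equations (8) and (9) prove the lemma. ■

**Theorem 3** *(Lower Bound) For all $n$, $f$ and $R\ge1$, every $R$-round algorithm, deterministic or randomized, has mistake ratio at least $D^{1/R}/(43R)$.*

**Proof:** If nobody fails, all proposals are 0 and $y$ is uniform, then $E[M]\ge T/2\ge E[b]$. So the ratio is always at least 1, which settles the case $D^{1/R}<8R$.

Otherwise, use the execution of Lemma 4. Let $E_j$ be the event that $F_j$ occurs and $A_j$ decides wrongly. Each $E_j$ makes the iteration a mistake. Lemma 6 gives $\Pr[E_j]=\pi_0/(4d)$. For $j\ne l$, we have $\Pr[E_j\cap E_l]\le\Pr[F_j\cap F_l]=\pi_0/(4d^2)$. By inclusion–exclusion, every iteration is a mistake with probability at least

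$$d\cdot\frac{\pi_0}{4d}-\binom d2\frac{\pi_0}{4d^2}\ge\frac{\pi_0}8.$$

The adviser of the root is non-faulty, so (7) gives $E[b]\le\frac43\pi_0\theta T$. Letting $T\to\infty$ in Definition 1 and using (6), we obtain

$$\rho\ge\frac3{32\theta}=\frac{3\beta}{32R}\ge\frac{D^{1/R}}{43R}.\qquad■$$

**Corollary 1** *(Trade-off and Threshold)*

*(a) If $n\le2f+1$, then for every $R\ge1$,*

$$\max\Big(2,\frac{n^{1/R}}{43R}\Big)\le\rho^*(n,f,R)\le2+\frac{4n^{1/R}}R.$$

*(b) Let $n$ and $f$ vary so that $D\to\infty$. Put $R_0=\ln D/\ln\ln D$ and fix $\delta>0$. If $R\le R_0$, then $\rho^*\to\infty$. If $R\ge(1+\delta)R_0$, then $\rho^*\to2$.*

**Proof:** In (a) we have $D=n$, so Theorems 1 and 3 and the bound $\rho^*\ge2$ apply. For (b), the function $D^{1/R}/R$ decreases in $R$. It equals $\ln\ln D$ at $R_0$ and tends to 0 at $(1+\delta/2)R_0$. The latter point is eventually below $(1+\delta)R_0-1$, which leaves room for the extra round of Theorem 2. ■

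## 6 PABA Algorithm with Audits

PABA needs exponentially many candidates because the non-faulty set is unknown. We now keep only $n$ of them. Each $P_\ell$ manages a single candidate $(\ell,H_\ell)$, with $H_\ell=[n]$ initially, and expels processes that it catches lying. This resembles dispute control [BH06]. The evidence here is that a process has reported more winnings than it could possibly pay.

We make two changes to Figure 1.

**Step 2′ (alternative to Step 2).** Each round becomes two. In the first, the processes send their odds and rates as before. In the second, each $P_\ell$ announces $G_k$, and $Q_{k-1}$ if $k>1$, for its candidate. A receiver $P_i$ raises $G_k$ to $g^k_i$ if it is smaller. It also moves $Q_{k-1}$ to the nearest point of $[q^{k-1}_{i,v}x^{k-1}_i,\,1]$. It then computes $S_k$, $a_k$, the retirement test and the bid $x^{k+1}_i$ as before, always assuming that $i\in H_\ell$.

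**Step 5 (audit).** Each process attaches its last odds $o^R$, and its last rates $q^{R-1}$ if $R>1$, to its next proposal. On receiving them, $P_\ell$ evaluates (3) for each $j\in H_\ell$. It multiplies a ledger entry $\hat w_j$, initially 1, by $1+\eta p_j$. If $\hat w_j>n$, it removes $j$ from $H_\ell$ permanently and freezes the entry.

**Theorem 4** *(Accuracy with Audits) The audited algorithm takes $2R-1$ rounds per iteration. Each message contains $O(1)$ real numbers, and each process performs $O(nR)$ arithmetic operations per iteration. For any $f<n$, the bound of Theorem 1 on $M_m$ holds with $n\ln(2n)$ in place of $n^2$.*

**Proof:** The costs follow from the description.

Consider a non-faulty $P_i$ and a candidate with any manager. The corrections in Step 2′ ensure that $g^k_i\le G_k$, that $x^k_i\le1$, and that $q^k_{i,v}x^k_i\le Q_k\le1$. If $Q_k$ is never announced, take it to be $q^k_{i,v}x^k_i$. The calculation in Lemma 1 then gives $z_i+x^R_i\le\tau+2$. The proofs of Lemmas 2 and 3 use only these inequalities and the local computations of $P_i$, so both lemmas still hold. In particular, every weight at $P_i$ is at most $n$.

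Now let $P_\ell$ be the most accurate non-faulty process. As long as a non-faulty $i$ belongs to $H_\ell$, the corrections do not alter the announcements of $P_\ell$. The entry $\hat w_i$ then equals the actual weight of the candidate at $P_i$, which is at most $n$. By induction, no non-faulty process is ever removed.

Lemma 1 allows arbitrary odds and rates, so it applies to the payoffs that $P_\ell$ computes over $H_\ell$, faulty members included. Lemma 3 applies to the non-faulty members. The proof of (5) therefore holds for $\Phi=\sum_{j\in[n]}\ln\hat w_j$, evaluated after the audit of iteration $T$. An entry is frozen as soon as it exceeds $n$, so it never exceeds $(1+\epsilon)n\le2n$. Hence $\Phi\le n\ln(2n)$, and the bound follows as in Theorem 1. ■

## 7 Conclusion and Future Work

We have determined how the accuracy of Byzantine decisions with feedback depends on the time allowed for them. For $n\le2f+1$, the optimal mistake ratio with $R$ rounds is $\Theta(1+n^{1/R}/R)$. For smaller $f$, the bounds match to within one round and a constant factor, with $n/(n-2f)$ in place of $n$. The obstacle is the same one that limits local algorithms for vertex cover, although our processes communicate over a complete network.

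Several questions remain. We do not know whether the extra round in Theorem 2 is necessary, or whether the exponent $1/R$ can be attained in $R$ rounds with polynomial computation. Our algorithms use exact real numbers, and we have not bounded the precision they need or optimized their additive terms. Finally, the lower bound simulates copies of non-faulty processes, which signatures would prevent. We leave the trade-off with signatures open.

## References

[BCS17] R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. *J. ACM*, 64(3), 2017.

[BDEG25] N. Ben-David, M. A. Dzulfikar, F. Ellen, and S. Gilbert. Byzantine agreement with predictions. arXiv:2505.01793, 2025.

[BDGK95] A. Bar-Noy, X. Deng, J. A. Garay, and T. Kameda. Optimal amortized distributed consensus. *Inf. Comput.*, 120(1), 1995.

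[BH06] Z. Beerliová-Trubíniová and M. Hirt. Efficient multi-party computation with dispute control. In *TCC*, 2006.

[BLP12] A. Beygelzimer, J. Langford, and D. M. Pennock. Learning performance of prediction markets with Kelly bettors. In *AAMAS*, 2012.

[CGGR24] N. Collina, S. Goel, V. Gupta, and A. Roth. Tractable agreement protocols. arXiv:2411.19791, 2024.

[CL21] C. Coupette and C. Lenzen. A breezing proof of the KMW bound. In *SOSA*, 2021.

[DMM+26] J. Dallot, D. Melnyk, T. Milentijevic, S. Schmid, and P. Welters. Resilient Byzantine agreement with predictions. arXiv:2605.19452, 2026.

[FL82] M. J. Fischer and N. A. Lynch. A lower bound for the time to assure interactive consistency. *Inf. Process. Lett.*, 14(4), 1982.

[FLM86] M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1(1), 1986.

[FM97] P. Feldman and S. Micali. An optimal probabilistic protocol for synchronous Byzantine agreement. *SIAM J. Comput.*, 26(4), 1997.

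[GBB11] V. K. Garg, J. Bridgman, and B. Balasubramanian. Accurate Byzantine agreement with feedback. In *OPODIS*, 2011.

[KMW16] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *J. ACM*, 63(2), 2016.

[Lam83] L. Lamport. The weak Byzantine generals problem. *J. ACM*, 30(3), 1983.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 108(2), 1994.

[PSL80] M. Pease, R. Shostak, and L. Lamport. Reaching agreement in the presence of faults. *J. ACM*, 27(2), 1980.

[WZ07] F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. In *STOC*, 2007.
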